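# Growth Laws for the VC-Dimension of a Random Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which random processes can occur as the VC-dimension of a growing random sample, and what the law of this process implies about learning. We show that a birth chain occurs if and only if its rates are non-increasing. If the rates must hold conditionally on the sample itself, only constant rates and those of perfect matroid designs remain. For an arbitrary class, we show that when the sample VC-dimension grows at rate $\rho$, the average number of dichotomies of $m$ points is $(1+\rho+o(1))^m$. We also prove a sharp inequality between this average and the failure probability of consistent learning. It follows that every accuracy $\epsilon>\rho$ has finite sample complexity, with no further assumption, and that the threshold $\rho$ cannot be lowered.

## 1 Introduction

For a fixed distribution, generalisation depends on how a class behaves on random samples, and it may be possible when the VC-dimension is infinite [1, 13]. To illustrate this, Kowalczyk and Ferra [7] introduced the *abstract perceptron*. The VC-dimension of its sample rises with every new point until it reaches $m_1$, and then rises with probability $\rho$ per point until it reaches $m_2\le\infty$. They estimated its average number of dichotomies and, under a uniformity postulate, deduced a finite sample complexity for small $\rho$.

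This object is defined by the law of a stochastic process, and no class obeying the law is exhibited. Three questions arise: $(i)$ which such laws are obeyed by some class, $(ii)$ how many dichotomies does a given law allow, and $(iii)$ what does it imply about generalisation without the postulate?

The obstacle in $(i)$ is that the VC-dimension of a sample is symmetric in its points, while the law seems to distinguish the first $m_1$ of them. We overcome it by ranking the points in an order unrelated to their arrival, and we characterise all the birth chains which occur. We then answer $(ii)$ and $(iii)$, both for these chains and, to exponential order, for arbitrary classes.

## 2 A Markov Model of Shattering

We follow the notation of [7]. Let $(X,\mu)$ be a probability space and $H$ a non-empty set of measurable functions $X\to\{0,1\}$. For $\vec x\in X^m$, let $\pi_{\vec x}(H)\subset\{0,1\}^m$ be the set of dichotomies of $\vec x$ implemented by $H$. Let $d_{VC}(\vec x)$ be the size of a largest shattered subsample, and $d_H$ its supremum over all samples. We assume that the sets $\{\vec x\,;\,s\in\pi_{\vec x}(H)\}$ are product measurable. For independent points $x_1,x_2,\dots$ with law $\mu$, put

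$$d_m=d_{VC}(x_1,\dots,x_m),\qquad p_k=\mathbf P(d_k=k),\qquad \bar{\Pr}(m)=2^{-m}\,\mathbf E\,|\pi_{(x_1,\dots,x_m)}(H)|.$$

We use two classical inequalities. Pajor's lemma [9] says that the number of dichotomies of a sample is at most the number of its shattered subsamples, counting the empty one. Hence

$$2^m\bar{\Pr}(m)\le\sum_{k=0}^m\binom mk p_k.\tag{1}$$

Call a family of measurable sets $K_n\subset X^n$ *hereditary* if it is closed under permuting and deleting coordinates. The shattered samples are an example. For such a family the Loomis–Whitney inequality for product measures [5] gives $\mu^n(K_n)^{n-1}\le\mu^{n-1}(K_{n-1})^n$. Thus

$$\mu^n(K_n)^{1/n}\ \text{ is non-increasing in } n\ge1.\tag{2}$$

The *birth chain* with rates $\rho_0,\rho_1,\ldots\in[0,1]$ is the Markov chain $(D_m)$ which starts at $D_0=0$, moves from $j$ to $j+1$ with probability $\rho_j$, and otherwise stays at $j$. Rates following a zero rate are irrelevant and are set to zero. The abstract perceptron has $\rho_j=1$ for $j<m_1$, $\rho_j=\rho$ for $m_1\le j<m_2$, and $\rho_j=0$ afterwards.

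**Theorem 1** *For a birth chain the following are equivalent.*

*(a) There are $H$ and $\mu$ such that $d_m$ has the law of $D_m$ for each $m$.*

*(b) $\rho_0\ge\rho_1\ge\rho_2\ge\cdots$.*

*(c) There is a class $H$ on the unit square, with Lebesgue measure, for which the whole process $(d_m)$ has the law of $(D_m)$.* $\Box$

The proof is in the Appendix. In particular, abstract perceptrons exist for all $m_1$, $m_2$ and $\rho$.

The class in (c) is as follows. Write points of $[0,1)^2$ as $z=(v,u)$, with *position* $v$ and *mark* $u=u(z)$, and order them lexicographically. Call a finite set $\{z_0<\dots<z_{k-1}\}$ *good* if

$$u(z_i)<\rho_i\quad\text{for all } i<k.$$

By (b), subsets of good sets are good. The *staircase class* consists of the indicators of those Borel sets whose finite subsets are all good. Its dichotomies of a finite set are exactly the good subsets, so a finite set is shattered if and only if it is good.

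**Corollary 2** *If $d_m$ has the law of $D_m$ for each $m$, then*

$$\bar{\Pr}(m)\le 2^{-m}\sum_{k=0}^m\binom mk\rho_0\rho_1\cdots\rho_{k-1}.\tag{3}$$

*The staircase class gives equality for every $m$.* $\Box$

**Proof.** We have $p_k=\rho_0\cdots\rho_{k-1}$, so (1) applies. For the staircase class, both sides of (1) count the expected number of good subsets. Q.E.D.

The definition in [7] also admits a stronger reading. Say that the rates hold *pointwise* if, for every $m\geq0$ and almost every $\vec x\in X^m$,

$$\mu\{x\,;\,d_{VC}(\vec x,x)=d_{VC}(\vec x)+1\}=\rho_{d_{VC}(\vec x)}.$$

A *perfect matroid design* [4] is a finite matroid in which all flats of rank $j$ have the same size $n_j$. We take it to be simple. Finite projective and affine spaces are examples.

**Theorem 3** *A sequence of rates holds pointwise for some $H$ and $\mu$ if and only if one of the following is true.*

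*(a) For some $d\le\infty$, $\rho_j=\rho_0$ for $j<d$ and $\rho_j=0$ for $j\ge d$.*

*(b) For some perfect matroid design of rank $d$ on $N$ points, $\rho_j=\rho_0(1-n_j/N)$ for $j\le d$.* $\Box$

This is also proved in the Appendix. Positive rates in (b) decrease strictly. So an abstract perceptron with $0<\rho<1$ and $1\le m_1<m_2$ exists in the pointwise sense exactly when $m_1=1$, $m_2=2$ and $1/(1-\rho)$ is an integer. From now on we use the term in the sense of Theorem 1.

We next drop the Markov assumption. By (2), every class has a *growth rate*

$$\rho_H\overset{def}{=}\lim_{k\to\infty}p_k^{1/k}=\inf_{k\geq1} p_k^{1/k}.$$

The following lemma, proved in the Appendix, shows that this rate is always accounted for by a single region of $X$.

**Lemma 4** *Let $(K_n)$ be hereditary and $c=\lim\mu^n(K_n)^{1/n}$. There is a measurable $A\subset X$ with $\mu(A)=c$ such that $\mu^n(A^n\setminus K_n)=0$ for every $n\geq1$.* $\Box$

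**Theorem 5** *For every $H$ and $\mu$, $d_m/m\to\rho_H$ almost surely, and*

$$\lim_{m\to\infty}\bar{\Pr}(m)^{1/m}=\inf_{m\geq1}\bar{\Pr}(m)^{1/m}=\frac{1+\rho_H}{2}.\ \Box\tag{4}$$

**Proof.** Apply Lemma 4 to the shattered samples, and let $N_m$ be the number of $i\le m$ with $x_i\in A$. Then $N_m$ is binomial with parameters $m$ and $\rho_H$, and these points are almost surely shattered. Hence $\liminf d_m/m\ge\rho_H$ almost surely, and

$$2^m\bar{\Pr}(m)\ge\mathbf E\,2^{N_m}=(1+\rho_H)^m.$$

The opposite bounds are trivial if $\rho_H=1$. Otherwise take $\rho_H<r<1$ and $k\ge1$ with $p_k\le r^k$. By (2), $p_j\le r^{j-k}$ for all $j\geq0$. So for $w>0$,

$$\sum_{j=0}^m\binom mj w^jp_j\le r^{-k}(1+wr)^m.\tag{5}$$

Taking $w=1$, using (1) and letting $r\downarrow\rho_H$ gives (4).

All subsets of a largest shattered subsample are shattered, so $\mathbf E(1+w)^{d_m}$ is at most the left side of (5). The right side is a constant times the corresponding expectation for a binomial variable with parameters $m$ and $r$. The Chernoff bound and the Borel–Cantelli lemma give $\limsup d_m/m\le r$ almost surely. Again let $r\downarrow\rho_H$. Q.E.D.

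## 3 An application to consistent learning

Fix a target $t\in H$, an accuracy $0<\epsilon\le1$ and $0<\delta<1$. The *error* of $h$ is $\mu\{h\ne t\}$. Let $Q^\epsilon(m)$, assumed measurable, be the set of $m$-samples on which some $h\in H$ of error at least $\epsilon$ agrees with $t$. The sample complexity $m_L(\delta,\epsilon)$ is the least $m\ge1$ with $\mu^m(Q^\epsilon(m))\le\delta$. We write $\pi_{t,\vec x}(H)$ for the set of *error patterns* $|t-h|(\vec x)$, $h\in H$. It has the same size as $\pi_{\vec x}(H)$.

**Theorem 6** *If $q=\mu^m(Q^\epsilon(m))>0$, then*

$$\left(q^{1/m}+\epsilon\right)^m+1-q\ \le\ 2^m\bar{\Pr}(m).\tag{6}$$

*Equality is attained for every $m$, every $\epsilon$ and every positive $q\in[(1-\epsilon)^m,1]$. In all cases,*

$$\mu^m(Q^\epsilon(m))\le\left(2\bar{\Pr}(m)^{1/m}-\epsilon\right)^m\quad\text{and}\quad\mu^m(Q^\epsilon(m))\le\frac{2^m\bar{\Pr}(m)}{(1+\epsilon)^m}.\ \Box\tag{7}$$

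**Proof.** Suppose $q>0$, and put $q_i=\mu^i(Q^\epsilon(i))$, with $q_0=1$. The family $Q^\epsilon$ is hereditary, so (2) gives $q_i\ge q^{i/m}$ for $i\le m$.

Let $s\in\{0,1\}^m$ have $j$ ones, and fix the $m-j$ points at which $s$ vanishes. If they form a member of $Q^\epsilon(m-j)$, some $h$ of error at least $\epsilon$ is correct on all of them. With probability at least $\epsilon^j$, this $h$ is wrong on all the other $j$ points. By Fubini's theorem,

$$\mathbf P\big(s\in\pi_{t,\vec x}(H)\big)\ge q_{m-j}\,\epsilon^j.\tag{8}$$

For $s=0$ the probability is 1, since $t\in H$. Summing over $s$,

$$2^m\bar{\Pr}(m)\ge1+\sum_{j=1}^m\binom mj q^{(m-j)/m}\epsilon^j,$$

which is (6). The bounds (7) follow from $1-q\ge0$ and $q^{1/m}+\epsilon\ge q^{1/m}(1+\epsilon)$. They are trivial when $q=0$.

For equality, let $0\le\rho\le\epsilon$ and take disjoint intervals $A,E\subset[0,1]$ of lengths $\rho$ and $\epsilon-\rho$. Let $H$ consist of $t=0$ and the indicators of $E\cup B$ for Borel $B\subset A$. A sample lies in $Q^\epsilon(m)$ exactly when it misses $E$, since we may take $B$ to be $A$ with the sample removed. Thus $q=(1-\epsilon+\rho)^m$, while $2^m\bar{\Pr}(m)=(1+\rho)^m+1-q$. Q.E.D.

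Theorems 5 and 6 give, for every class and every target,

$$\lim_{m\to\infty}\mu^m(Q^\epsilon(m))^{1/m}\le1-\epsilon+\rho_H.\tag{9}$$

The example just used has growth rate $\rho$ and attains (9). There is also a finite-sample form.

**Corollary 7** *Let $0<r<\epsilon$ and suppose that $p_j\le r^{j-k}$ for all $j\geq0$. Then*

$$m_L(\delta,\epsilon)\le\left\lceil\frac{1+\epsilon}{\epsilon-r}\left(k\ln\frac1r+\ln\frac1\delta\right)\right\rceil.\tag{10}$$

*The assumption holds in each of these cases:*

*(a) $H$ is an abstract perceptron, $k=m_1$ and $r\ge\rho$;*

*(b) $H$ is arbitrary, $k\geq1$ and $p_k\le r^k$;*

*(c) $k=d_H<\infty$.* $\Box$

**Proof.** By (1) and (7), $\mu^m(Q^\epsilon(m))\le r^{-k}\big(\frac{1+r}{1+\epsilon}\big)^m$. Now use $\ln\frac{1+\epsilon}{1+r}\ge\frac{\epsilon-r}{1+\epsilon}$.

The assumption is trivial for $j\le k$. For $j>k$ it follows from $p_j\le\rho^{j-m_1}$ in case (a), from (2) in case (b), and from $p_j=0$ in case (c). Q.E.D.

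By (b), the sample complexity is finite whenever $\epsilon>\rho_H$. This threshold is exact for abstract perceptrons with $m_2=\infty$, for every $m_1$. Indeed, their staircase class contains every Borel subset of the strip $\{u<\rho\}$. For $t=0$ and $\epsilon\le\rho$, every sample therefore lies in $Q^\epsilon(m)$.

Finally we determine what the uniformity postulate of [7] adds. It requires that, for all $S\subset\{0,1\}^n$,

$$\mathbf E\,|\pi_{t,\vec x}(H)\cap S|\le C\,|S|\,\bar{\Pr}(n).\tag{11}$$

The zero pattern has to be exempted. Otherwise $S=\{0\}$ gives $C\bar{\Pr}(n)\ge1$, and the bound $C\bar{\Pr}(2m)(3/2)^{2m}$ of [7, Theorem 1] exceeds 1.

**Corollary 8** *Suppose (11) holds with a constant $C\ge1$ for all $n$ and all $S\not\ni0$. Then*

$$\mu^m(Q^\epsilon(m))\le(C/\epsilon)\,\bar{\Pr}(m+1),\tag{12}$$

*so the sample complexity is finite for every $\epsilon$ whenever $\rho_H<1$. If $d_H<\infty$ and $\ell=\ln(2C/\delta)$, then for every $\epsilon$,*

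$$m_L(\delta,\epsilon)\le2d_H+2\sqrt{d_H\ell}+2\ell,\tag{13}$$

*and the coefficient 2 of $d_H$ cannot be lowered.* $\Box$

**Proof.** Apply (8) and (11) to $s=(0,\dots,0,1)\in\{0,1\}^{m+1}$ to obtain (12). Finiteness follows from (4).

Let $d=d_H<\infty$. By (1), $\bar{\Pr}(n)\le2^{-n}\sum_{i\le d}\binom ni$. A hypothesis of error $a$ satisfies $a(1-a)^{n-1}\le C\bar{\Pr}(n)$ for all $n$, so $a=0$ or $a\ge1/2$. Hence $Q^\epsilon(m)\subset Q^{1/2}(m)$. For $n=m+1\ge2d$, inequality (12) and Hoeffding's inequality give

$$\mu^m(Q^\epsilon(m))\le2C\exp\left(-\frac{(n-2d)^2}{2n}\right).$$

This is at most $\delta$ for $n=\lceil2d+2\sqrt{d\ell}+2\ell\rceil$, which proves (13).

For sharpness, take any class $H'$ and append an independent fair bit to each input. Let $t$ read this bit, and put $H=H'\cup\{t\}$. Each non-zero error pattern occurs with probability $\bar{\Pr}_{H'}(n)\le\bar{\Pr}_H(n)$, so the assumption holds with $C=1$. Also $\mu^m(Q^\epsilon(m))=\bar{\Pr}_{H'}(m)$ for $\epsilon\le1/2$. If $H'$ consists of the subsets of $[0,1]$ with at most $d$ points, this probability is at least $1/2$ for $m\le2d+1$, while $d_H\le d+1$. Q.E.D.

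Taking for $H'$ an abstract perceptron with $m_2=\infty$ and $0<\rho<1$ gives a class of the kind anticipated in [7]. It satisfies the amended postulate, has infinite VC-dimension, and has finite sample complexity at every accuracy.

## 4 Discussion

We first compare these results with [7]. For $m_2=\infty$ and $\rho\le1/2$, the estimate of $\bar{\Pr}(m)$ given there has $m$-th root tending to $\frac12+\sqrt{\rho(1-\rho)}$. The true limit is $(1+\rho)/2$, and (3) is the best estimate at every $m$. With the earlier estimate, Theorem 1 of [7] gives a vanishing bound only for $\rho<0.029$, whereas Corollary 8 covers all $\rho<1$. It also replaces $6.9\,d_H$ by the optimal $2d_H$. Error patterns of particular multilayer perceptrons were studied further in [8].

Steele [11] proved that $d_m/m$ converges. The closest predecessors of Lemma 4 are Talagrand's characterisation of Glivenko–Cantelli classes [12] and Vapnik's theorem on potential non-falsifiability [13, Chapter 3]. Both produce a set whose samples are almost surely shattered. In Vapnik's theorem its measure is the entropy rate $\lim m^{-1}\mathbf E\log_2|\pi_{\vec x}(H)|$, which therefore equals $\rho_H$. That is a statement about typical samples, while $\bar{\Pr}$ is dominated by rare ones. Lemma 4 controls the rare samples too. The concentration inequality of Boucheron, Lugosi and Massart [3] places the annealed rate $\lim m^{-1}\log_2\mathbf E|\pi_{\vec x}(H)|$ between $\rho_H$ and $\rho_H/\ln2$. Theorem 5 shows that it always equals $\log_2(1+\rho_H)$.

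The double-sample argument [2] bounds the failure probability by $2\cdot4^m\bar{\Pr}(2m)\,2^{-\epsilon m/2}$. This vanishes only for $\epsilon>4\log_2(1+\rho_H)$. Its constants were improved in [6, 10] by using two samples of unequal size. Inequality (8) can be seen as an extreme form of that idea, in which the second sample consists entirely of errors. It gains something even for finite VC-dimension. Case (c) of Corollary 7, with $r=\epsilon/\ln(1/\epsilon)$ and $d_H\ge1$, gives as $\epsilon\to0$

$$m_L(\delta,\epsilon)\le\frac{d_H}{\epsilon}\Big(\ln\frac1\epsilon+\ln\ln\frac1\epsilon+1+o(1)\Big)+\frac{1+o(1)}\epsilon\ln\frac1\delta .$$

The $\epsilon$-net bound of Komlós, Pach and Woeginger [6] has $2\ln\ln(1/\epsilon)$ as its second term.

We know of no earlier classification like Theorem 1 or Theorem 3. The necessity part of Theorem 1 uses the self-bounding property of $d_{VC}$ from [3].

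Two limitations should be noted. The staircase class is not a neural network, and we do not claim that a multilayer perceptron obeys any of these laws. Also, Theorem 5 concerns a fixed class. For networks growing with the sample, one has to use the finite-sample statements (1), (6) and (10).

## 5 Conclusions

The birth chains which occur as the VC-dimension of a random sample are exactly those with non-increasing rates. The abstract perceptron therefore exists as a law, although, apart from boundary cases, its rates cannot hold sample by sample.

For an arbitrary class, the growth rate $\rho_H$ determines the average number of dichotomies to exponential order. Consistent learning succeeds at every accuracy $\epsilon>\rho_H$, with failure probability at most $(1-\epsilon+\rho_H+o(1))^m$. Neither the threshold nor the exponent can be improved in terms of $\rho_H$.

## 6 Appendix: Proofs of Theorems 1 and 3 and of Lemma 4

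### Proof of Theorem 1

Clearly (c) implies (a). Stage 1 shows that (a) implies (b), and Stages 2 and 3 show that (b) implies (c).

**Stage 1.** Put $P_m(j)=\mathbf P(D_m=j)$. Since $d_{m+1}-d_m\in\{0,1\}$, assumption (a) gives

$$\mathbf P(d_m=j,\ d_{m+1}=j+1)=\mathbf P(d_m\le j)-\mathbf P(d_{m+1}\le j)=\rho_jP_m(j).$$

A point whose deletion lowers $d_{VC}$ belongs to every largest shattered subsample. So when $d_{m+1}=j+1$, at most $j+1$ of the $m+1$ points have this property. By symmetry,

$$(m+1)\,\rho_jP_m(j)\le(j+1)\,P_{m+1}(j+1).\tag{14}$$

Suppose $\rho_{j+1}>\rho_j$. Then $\rho_0,\dots,\rho_j$ are positive and $\rho_j<1$, so $P_m(j)>0$ for $m\ge j$. Also $P_m(j)\ge P_i(j)(1-\rho_j)^{m-i}$ for $i\le m$. Splitting according to the time of the jump to $j+1$ and summing a geometric series, we get

$$P_{m+1}(j+1)=\sum_{i\le m}P_i(j)\,\rho_j(1-\rho_{j+1})^{m-i}\le\rho_jP_m(j)\,\frac{1-\rho_j}{\rho_{j+1}-\rho_j}.$$

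This contradicts (14) for large $m$.

**Stage 2.** Consider the staircase class and a sample with distinct positions. Let $R_0$ be the sample, and define recursively

$$S_i=\{z\in R_i\,;\,u(z)<\rho_i\},\qquad R_{i+1}=S_i\setminus\{\min S_i\},$$

with $R_{i+1}=\emptyset$ if $S_i=\emptyset$. We claim that $d_{VC}$ is the number of non-empty sets $S_i$.

The minima of these sets increase strictly and form a good set, which gives one inequality. Conversely, let $z_0<\dots<z_{k-1}$ be a good subset of the sample. Induction on $i<k$ shows that $\{z_i,\dots,z_{k-1}\}\subset S_i$. Indeed, $u(z_l)<\rho_l\le\rho_i$ for $l\ge i$, and the point removed from $S_i$ is at most $z_i$. Thus $S_{k-1}\ne\emptyset$, and the claim follows.

**Stage 3.** The marks matter only through the events $\{u(x_l)<\rho_i\}$. We may realise these as $\{\xi_{l,0}=\dots=\xi_{l,i}=1\}$, where the coins $\xi_{l,i}$ are independent of each other and of the positions, and

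$$\mathbf P(\xi_{l,i}=1)=\rho_i/\rho_{i-1}\qquad(\rho_{-1}=1,\ \ 0/0=0).$$

A point $x_l\in R_i$ then belongs to $S_i$ exactly when $\xi_{l,i}=1$.

Now add the points one at a time. If a non-empty $S_i$ gains a point, then $R_{i+1}$ loses nothing and gains exactly one point, either the newcomer or the old minimum. If an empty $S_i$ gains a point, $R_{i+1}$ stays empty. So all the sets only grow, and each point enters each $R_i$ at most once. Reveal all positions at the start, and reveal $\xi_{l,i}$ only when $x_l$ enters $R_i$. The information revealed by time $m$ determines $d_0,\dots,d_m$.

Suppose $d_m=j$, so that exactly $S_0,\dots,S_{j-1}$ are non-empty. The new point enters $R_0$. One coin is then revealed at each of the levels $0,1,\dots,j$ in turn, stopping at the first failure. We have $d_{m+1}=j+1$ exactly when all of them succeed. Each of these coins was unrevealed before, and its identity is determined by what has already been revealed. The conditional probability of a jump is therefore $\prod_{i\le j}\rho_i/\rho_{i-1}=\rho_j$. Q.E.D.

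### Proof of Theorem 3

**Stage 1.** Both kinds of rates occur. For (a), take $X=[0,1)$ and the finite subsets of $[0,\rho_0)$ with at most $d$ points. For (b), give each point of the design mass $\rho_0/N$, add a loop of mass $1-\rho_0$, and let $H$ be the indicators of the independent sets. Then $d_{VC}$ is the matroid rank.

**Stage 2.** Suppose the rates hold pointwise. Then $(d_m)$ is a birth chain, so they are non-increasing by Theorem 1. Put

$$F(\vec x)=\{x\,;\,d_{VC}(\vec x,x)=d_{VC}(\vec x)\}.$$

If $y\in F(\vec x)$, then $F(\vec x,y)\subset F(\vec x)$ by monotonicity. For almost every such $(\vec x,y)$, the two sets have equal measure. Hence, almost surely, the function $\mathrm{rk}(I)=d_{VC}((x_i)_{i\in I})$ on finite sets $I\subset\mathbf N$ satisfies

$$\mathrm{rk}(I\cup\{a\})=\mathrm{rk}(I\cup\{b\})=\mathrm{rk}(I)\ \Longrightarrow\ \mathrm{rk}(I\cup\{a,b\})=\mathrm{rk}(I).$$

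It also vanishes on $\emptyset$, and adding an element raises it by 0 or 1. These are Whitney's axioms for the rank function of a matroid [14].

By the strong law of large numbers, almost surely every flat of finite rank $j$ has asymptotic density $1-\rho_j$ in $\mathbf N$. The rank of the whole matroid is almost surely the first $d\le\infty$ with $\rho_d=0$. Fix such a realisation and discard the loops. Flats of rank $j$ now have density $\rho_0-\rho_j$.

**Stage 3.** If the rates are constant, (a) holds. Otherwise let $k$ be the first index with $\rho_k<\rho_0$.

If $k=1$, the flats of rank one are disjoint and have equal positive density. They are therefore finite in number, and there are $N=\rho_0/(\rho_0-\rho_1)$ of them. Each flat of rank $j$ is a union of $n_j=N(1-\rho_j/\rho_0)$ of them. This is (b).

If $k\ge2$, we show that $\rho_k=0$, which is (a). Fix an independent set $I$ of size $k-2$, and consider the flats of rank $k$ containing $I$. They have equal positive density. Any two meet in a flat of lower rank, which has density zero. So there are finitely many, and each has an element lying in no other. If $\rho_k>0$, the matroid has rank greater than $k$, and there are at least two such flats. Choose elements $a$ and $b$ exclusive to two different ones. Then $I\cup\{a,b\}$ has rank at most $k$ but lies in no flat of rank $k$, a contradiction. Q.E.D.

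### Proof of Lemma 4

We may assume $c>0$. For a tuple $\vec y$, let $K_n^{\vec y}$ be the set of $\vec x\in X^n$ for which $(\vec y,\vec x)$ belongs to the family. These sets again form a hereditary family, and we write $c(\vec y)\le c$ for its limit in (2).

Call $\vec y$ *rich* if $c(\vec y)=c$. The empty tuple is rich, subtuples of rich tuples are rich, and rich tuples belong to the family. Put

$$B(\vec y)=\{z\,;\,(\vec y,z)\text{ is rich}\}.$$

This set is measurable by Fubini's theorem, and it shrinks when $\vec y$ is extended.

**Stage 1.** We show that $\mu(B(\vec y))\ge c$ for rich $\vec y$. For $k>1/c$, let

$$W_k=\{z\,;\,\mu^k(K_k^{(\vec y,z)})^{1/k}\le c-1/k\}.$$

By (2), these sets increase to $X\setminus B(\vec y)$. A member of $K_n^{\vec y}$ either avoids $W_k$ or has a coordinate in it. So for $n>k$, using (2) again,

$$c^n\le\mu^n(K_n^{\vec y})\le(1-\mu(W_k))^n+n\,(c-1/k)^{n-1}.$$

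Letting $n\to\infty$ gives $1-\mu(W_k)\ge c$. Now let $k\to\infty$.

**Stage 2.** Start with the empty tuple $\vec y_0$. Choose $\vec y_i$ among the rich extensions of $\vec y_{i-1}$ so that $\mu(B(\vec y_i))$ is within $1/i$ of the infimum over all such extensions. Put $A=\bigcap_iB(\vec y_i)$. By Stage 1, $\mu(A)\ge c$. Every rich extension $\vec y$ of $\vec y_i$ satisfies

$$\mu(A\setminus B(\vec y))\le\mu(B(\vec y_i))-\mu(B(\vec y))\le1/i.$$

If $\vec x\in A^n\setminus K_n$, then $(\vec y_i,\vec x)$ is not rich. So for some $l\le n$, the tuple $\vec y=(\vec y_i,x_1,\dots,x_{l-1})$ is rich while $x_l\in A\setminus B(\vec y)$. Fubini's theorem gives $\mu^n(A^n\setminus K_n)\le n/i$ for every $i$, so this measure is zero.

Finally, $\mu(A)^n\le\mu^n(K_n)$ for all $n$, and hence $\mu(A)=c$. Q.E.D.
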